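# Where the kinetic variable-sample method reaches consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kinetic variable-sample algorithm of Bonandin and Herty minimizes an expected cost with a swarm of particles, drawing a new sample at each iteration. In its Boltzmann model every collision has its own sample, whereas in the algorithm one sample serves the whole swarm. We keep the sample shared and determine, in the many-particle limit, when and where consensus forms for a fixed sample size and a large weight parameter $\alpha$. For isotropic exploration, non-degenerate sampling noise and possibly non-convex costs, consensus occurs with high probability under a parameter condition that does not involve $\alpha$. It forms near the minimizers of a functional $\mathcal J$ of the law of the sample regret, after $\exp(\alpha(\min\mathcal J+o(1)))$ iterations. For weak exploration the selection criterion becomes explicit. Examples show that it can single out the true minimizer with samples of size one, and that it can miss it even when the sample minimizers are unbiased.

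*Keywords:* stochastic optimization problems, consensus-based optimization, kinetic equations, common noise, metastability.

## 1. Introduction

Decisions that must be taken before their cost is known lead to the problem
$$
\min_{x\in\mathbb R^d}\{f(x):=\mathbb E[F(x,Y)]\},\tag{1.1}
$$
where $Y$ is a random vector and $F$ need not be convex or differentiable. We write $x_{\min}$ for a solution. Since $f$ is rarely available, one draws a sample $y=(y^{(1)},\dots,y^{(M)})$ of $Y$ and works with
$$
\hat f_M(x,y):=\frac1M\sum_{j=1}^MF(x,y^{(j)}).\tag{1.2}
$$
The sample may be kept throughout the computation [21], or renewed at every iteration, as in variable-sample methods [17].

Consensus-based optimization (CBO) [20, 8] and its collisional counterpart [2] move particles towards a weighted mean of their positions, with weights $e^{-\alpha\,\mathrm{cost}}$. For exact evaluations of the cost, the global convergence theorems of [13, 6] reach a prescribed accuracy on a finite time horizon by taking $\alpha$ large. The long-time results of [3, 12] concern variants with non-vanishing noise. Consensus of finite swarms with random batches of particles is proved in [19].

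Less is known for random costs. Mini-batches of the cost were proposed in [9], and a fixed sample is analysed in [4]. Bellavia and Malaspina [1] prove almost sure consensus of a finite swarm with noisy evaluations, under a condition that tightens as the swarm grows. For well-prepared initial data they also bound the essential infimum of the cost at the limit.

Bonandin and Herty [5] introduced the variable-sample algorithm LKBO-FVSe and modelled it by a linear Boltzmann equation in which the sample acts as a scatterer. For bounded costs and isotropic exploration, they prove that this equation reaches consensus if $\lambda>(\lambda^2+d\sigma^2)C_\alpha$. Here $\lambda$ and $\sigma$ are the drift and exploration parameters, and $C_\alpha$ grows exponentially in $\alpha$.

The Boltzmann equation averages over the sample. The algorithm [5, Algorithm 1], however, uses one sample for all the collisions of an iteration, so its many-particle limit is still random. We ask whether this limit reaches consensus when $\alpha$ is large and, if so, which point it selects. We are not aware of earlier work that identifies either the point or the time needed to reach it.

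The answer involves the *regret* $R(x,y):=\hat f_M(x,y)-\min\hat f_M(\cdot,y)$. Theorem 2.3 shows that consensus occurs under the condition of [5] with $C_\alpha$ replaced by $1$, and without well-prepared data. It is triggered by a rare run of samples whose regrets at one point are unusually small. We find the exact exponential cost $\mathcal J(x)$ of such a run at $x$, and prove that the swarm settles where $\mathcal J$ is smallest. Up to a normalization and a factor $1+O(\sigma^2/\lambda)$, the functional $\mathcal J$ equals
$$
J(x):=-\int_0^\infty\log\mathbb P\big(R(x,y)\le u\big)\,du=\sum_{k\ge1}\frac1k\,\mathbb E\Big[\min_{1\le j\le k}R(x,y_j)\Big],\tag{1.3}
$$
where the $y_j$ are independent samples. The first term of the series is $f(x)$ minus a constant. The remaining terms are the distortion caused by sharing the sample.

Several ingredients are classical. The particles follow a random affine recursion, whose tails are studied in [18, 16] and, at finite times, in [7]. We reduce matrix products to scalar ones by rotation invariance, as in [10]. We also use the quantitative Laplace argument of [13], an auxiliary clipping as in [3], and the repeated-trials argument for exit problems [15]. Products of distribution functions along a linear boundary, which underlie (1.3), are familiar from records with a trend [14]. The new step is to control the feedback between the far tail of the swarm and its consensus point.

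Section 2 presents the model and proves the results. Section 3 treats explicit examples, and Section 4 discusses the scope of the analysis.

## 2. The variable-sample algorithm with a shared sample

We state the main theorem in Subsection 2.1 and prove it in Subsections 2.2–2.5. The criterion (1.3) is derived in Subsection 2.6.

### 2.1. From the particle scheme to a random kinetic recursion

Let $\nu$ be the law of the sample and $K$ its support. Each entry of the sample is distributed as $Y$, but the entries may be dependent. Let $y_0,y_1,\dots$ be independent with law $\nu$, and let $\mathcal F_n$ be generated by $y_0,\dots,y_n$. The symbols $\mathbb P,\mathbb E$ refer to the samples, and $\mathbf P,\mathbf E$ to the randomness of a particle for given samples. Set
$$
x^\alpha(g,y):=\frac{\int x\,e^{-\alpha\hat f_M(x,y)}\,dg(x)}{\int e^{-\alpha\hat f_M(x,y)}\,dg(x)}.\tag{2.1}
$$
At iteration $n$ the swarm has distribution $g_n$ and consensus point $x_n^\alpha:=x^\alpha(g_n,y_n)$. A fraction $q\in(0,1]$ of the particles undergoes the collision
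$$
x'=x+\lambda(x^\alpha_n-x)+\sigma|x_n^\alpha-x|\,\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{2.2}
$$
Thus, for every bounded measurable $\psi$,
$$
\int\psi\,dg_{n+1}=\int\big((1-q)\psi(x)+q\,\mathbf E\,\psi(x')\big)\,dg_n(x).\tag{2.3}
$$
This is [5, Algorithm 1] with isotropic exploration and infinitely many particles, the time step being absorbed into $\lambda$ and $\sigma$. The experiments in [5] use $q=1$, and the Boltzmann equation corresponds formally to $q\to0$. We denote the mean and variance of $g_n$ by $m_n$ and $V_n$.

All balls $B(z,r)$ are closed, and $B_r:=B(0,r)$.

**Assumption 2.1.** The set $K$ is compact and $\hat f_M$ is locally Lipschitz on $\mathbb R^d\times K$. As $|x|\to\infty$, $\hat f_M(x,y)\to\infty$ uniformly in $y$. For every $y\in K$, the function $\hat f_M(\cdot,y)$ has a unique global minimizer $\hat x(y)$.

It follows that $\hat x$ is continuous, $S:=\hat x(K)$ is compact, and $R$ is locally Lipschitz. Moreover,
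$$
\beta(\rho):=\inf\{R(x,y):y\in K,\ |x-\hat x(y)|\ge\rho\}>0\qquad(\rho>0).
$$
The next assumption says that the sampling noise is non-degenerate.

**Assumption 2.2.**

1. There is $b>0$ such that $\nu(B(y,r))\ge r^b$ for all $y\in K$ and $0<r\le1/2$.
2. For every $x$, the set of maximizers of $R(x,\cdot)$ on $K$ is $\nu$-negligible.
3. For a dense set of $z\in S$, there are $\rho>0$ and a continuous map $\Psi:B(z,\rho)\to K$ with $\hat x\circ\Psi=\mathrm{id}$.

On the parameters we impose only
$$
\sigma>0,\qquad \lambda>\lambda^2+d\sigma^2.\tag{2.4}
$$
Let $a$ equal $1$ with probability $1-q$, and $|(1-\lambda)e_1+\sigma\xi|$ otherwise. One iteration multiplies the distance from a particle to $x_n^\alpha$ by a copy of $a$. The function $\Lambda(\theta):=\log\mathbf Ea^\theta$, $\theta\ge0$, is strictly convex and superlinear, with $\Lambda(0)=0$. Since $\mathbf Ea\ge1-q\lambda$,
$$
\mathbf E[a\log a]\le\mathbf Ea^2-\mathbf Ea\le-q(\lambda-\lambda^2-d\sigma^2)<0.
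$$
Hence $\Lambda$ has its minimum at some $\theta_0>1$, and a zero $p>\theta_0$. Put
$$
\gamma:=-\Lambda(\theta_0),\qquad v:=\gamma/\theta_0,\qquad H(t,\ell):=\sup_{\theta\ge\theta_0}\{\theta\ell-t\Lambda(\theta)\}\quad(t>0,\ \ell\in\mathbb R).\tag{2.5}
$$

For $\varepsilon\ge0$, let $\mathcal L_\varepsilon$ consist of the functions $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)\le\varepsilon$ and $\varphi(t)-vt$ is non-increasing. Define
$$
u_\varphi(t):=\inf_{0\le s<t}H(t-s,\varphi(s))-\varphi(t),\qquad \Phi_x(u):=-\log\nu\{R(x,\cdot)\le u\},
$$
$$
\mathcal J(x):=\inf_{\varphi\in\mathcal L_0}\int_0^\infty\Phi_x(u_\varphi(t))\,dt.\tag{2.6}
$$
The infimum over $s$ is upper semicontinuous in $t$, so $u_\varphi$ is measurable. Informally, $e^{-\alpha\varphi(t)}$ is the width of the swarm $\alpha t$ iterations into a collapse, and $u_\varphi(t)$ is the largest regret that is compatible with this width.

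**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 and condition (2.4) hold. Then $\mathcal J$ attains its minimum $\mathcal J_*\in(0,\infty)$, and the set $\mathcal M$ of its minimizers is a compact subset of $S$.*

*Let $g_0$ be compactly supported and not a Dirac mass. Fix $\eta>0$ and $0<\rho_0<\frac12\operatorname{diam}S$. With probability tending to one as $\alpha\to\infty$:*

1. *there is $\tilde x$ such that $m_n\to\tilde x$, $x_n^\alpha\to\tilde x$ and $V_n\to0$ as $n\to\infty$;*
2. *$\operatorname{dist}(\tilde x,\mathcal M)\le\eta$;*
3. *the settling time $\tau:=\sup\{n:|x_n^\alpha-\tilde x|>\rho_0\}$ satisfies*
$$e^{\alpha(\mathcal J_*-\eta)}\le\tau\le e^{\alpha(\mathcal J_*+\eta)}.$$

### 2.2. Evolution of the width of the swarm

Choose $L_0\ge1$ with $S\cup\operatorname{supp}g_0\subset B_{L_0}$, and then $L\ge L_0+4$ such that
$$
R(x,y)\ge1+\max_{B_{L_0+3}\times K}R\qquad\text{for }|x|\ge L-1,\ y\in K.\tag{2.7}
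$$
*Until the last step of Subsection 2.5, $x_n^\alpha$ denotes the projection of $x^\alpha(g_n,y_n)$ onto $B_L$.* There we show that, with high probability, the projection never acts. For the projected dynamics,
$$m_{n+1}=m_n+q\lambda(x_n^\alpha-m_n)\in B_L.$$

Let $\bar R$ and $\mathrm{Lip}$ be the maximum and the Lipschitz constant of $R$ on $B_{L+1}\times K$. Fix $\theta_1\in(1,\min\{2,\theta_0\})$. All statements below are meant for sufficiently large $\alpha$. The constants $c,C>0$ do not depend on $\alpha$. They and the terms $o(1)$, which refer to $\alpha\to\infty$, are uniform in $n$ and in the samples.

Set $\delta_{-1}:=1$, and for $n\ge0$ set $\delta_n:=|x_n^\alpha-m_n|/(2L)\le1$ and $R_n:=R(m_n,y_n)$. We define the *width*, the *level* and the *depth* by
$$
w_n:=\max_{-1\le k\le n}\delta_ke^{-v(n-k)},\qquad \ell_n:=-\frac{\log w_n}\alpha,\qquad D_n:=\min_{-1\le k<n}H\Big(\frac{n-k}\alpha,\ell_k\Big).
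$$
Then $w_n=\max\{\delta_n,e^{-v}w_{n-1}\}$, $\ell_{-1}=0$, and
$$
0\le\ell_n\le\ell_k+v(n-k)/\alpha\qquad(k\le n).\tag{2.8}
$$
On the exponential scale, the levels obey a closed recursion driven by the regrets.

**Proposition 2.4.**

(a) *If $w_{n-1}\le\alpha^{-2}$, then $\delta_n\le C\alpha e^{\alpha R_n}w_{n-1}^{\theta_1}$. In particular, if $\ell_{n-1}\ge\ell_\infty:=(\bar R+1)/(\theta_1-1)$, then $w_j=e^{-v}w_{j-1}$ for all $j\ge n$.*

(b) *Fix $0<\varepsilon<T$. If $\varepsilon\le\ell_{n-1}\le T$, then*
$$
\min\{\ell_{n-1}+v/\alpha,\ D_n-R_n-o(1)\}\le\ell_n\le(D_n-R_n)_++o(1).
$$

To prove this we need estimates on the tails of $g_n$. Let $X_n$ have law $g_n$, and put $U_n:=X_n-m_n$.

**Lemma 2.5.** *Fix $\varepsilon,T>0$.*

(a) *$\mathbf E|U_n|^{\theta_1}\le Cw_{n-1}^{\theta_1}$.*

(b) *If $\ell_{n-1}\ge\varepsilon$, then $\mathbf E[1+|U_n|;\,|U_n|>1/\alpha]\le e^{-\alpha(\min\{D_n,T\}-o(1))}$.*

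(c) *If $\ell_{n-1}\ge\varepsilon$ and $D_n\le T$, then $g_n\ge e^{-\alpha(D_n+o(1))}dx$ on $B_L$.*

(d) *Let $\rho\in(0,1]$, and let $\varepsilon$ be small enough in terms of $\rho$. Suppose that $n\ge1$ and that one of the following holds:*

- *(d1) $\ell_k\le\varepsilon$ for some $k$ with $\varepsilon\alpha\le n-k\le2\varepsilon\alpha$;*
- *(d2) $w_k\ge1/\alpha$ for some $k$ with $5\le n-k\le\varepsilon\alpha$;*
- *(d3) $w_{n-1}\ge\varepsilon$.*

*Then, for every $y\in K$, we have $|x^\alpha(g_n,y)-\hat x(y)|\le\rho$ and*
$$
\int_{|x-\hat x(y)|>\rho/2}(1+|x|)e^{-\alpha R(x,y)}dg_n\le e^{-c\alpha}\int e^{-\alpha R(x,y)}dg_n.\tag{2.9}
$$

*Proof of Lemma 2.5.* The function $H$ is finite, convex and positively homogeneous of degree one. In particular it is continuous. From (2.5), for $\kappa,t'\ge0$:

- **(H1)** $H(t,\ell+\kappa)\ge H(t,\ell)+\theta_0\kappa$.
- **(H2)** $H(t,\ell)\ge\theta_0\ell+\gamma t$, with equality if $\ell=0$. Also $H(t,\ell)\ge p\ell$, with equality if $\ell=t\Lambda'(p)$.
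- **(H3)** $H(t+t',\ell)\le H(t,\ell)+\gamma t'\le H(t,\ell+vt')$.
- **(H4)** The set $\{(t,\ell):t>0,\ \ell\ge-1,\ \ell+vt\ge\varepsilon/2,\ H(t,\ell)\le T\}$ is compact.

In (H4), boundedness follows from (H2). If $t\le\varepsilon/(4v)$, then $\ell\ge\varepsilon/4$, and the inequality $\theta\varepsilon/4-t\Lambda(\theta)\le T$ with a large $\theta$ bounds $t$ from below.

Let $\Pi_t$ be a product of $t$ independent copies of $a$. Markov's inequality gives $\mathbf P(\Pi_t\ge e^\ell)\le e^{-H(t,\ell)}$. Cramér's theorem [11, Section 2.2] gives
$$
\lim_{t\to\infty}t^{-1}\log\mathbf P(\Pi_t\ge e^{t\ell})=-\sup_{\theta\ge0}\{\theta\ell-\Lambda(\theta)\}=-H(1,\ell)\qquad(\ell\ge0).\tag{2.10}
$$
The convergence is locally uniform, because the functions are monotone in $\ell$ and the limit is continuous.

Let $A_0,A_1,\dots$ be independent random matrices, independent of $X_0$. Each equals $I_d$ with probability $1-q$ and $(1-\lambda)I_d+\sigma G$ otherwise, where $G$ has independent standard normal entries. Since $Gz$ has the law of $|z|\xi$, we may take
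$$X_{n+1}=x_n^\alpha+A_n(X_n-x_n^\alpha).$$
For every $z\neq0$, the ratio $|A_nz|/|z|$ has the law of $a$. Hence a product of $t$ of these matrices multiplies the norm of an independent vector by an independent copy of $\Pi_t$.

Set $\zeta_{-1}:=U_0$ and $\zeta_k:=(A_k-\mathbf EA_k)(m_k-x_k^\alpha)$. Then $U_{n+1}=A_nU_n+\zeta_n$, so
$$
U_n=\sum_{k=-1}^{n-1}Z_{k,n},\qquad Z_{k,n}:=A_{n-1}\cdots A_{k+1}\zeta_k.
$$
The variable $|\zeta_k|$ is stochastically dominated by $2L\delta_k(a+1)$, and $\mathbf P(a+1\ge r)\le\mathbf P(2a\ge r)/\mathbf P(a\ge1)$. Therefore
$$
\mathbf P(|Z_{k,n}|\ge r)\le C\,\mathbf P(4L\delta_k\Pi_{n-k}\ge r)\qquad(r>0).\tag{2.11}
$$

*(a)* By (2.11), the $L^{\theta_1}$ norm of $Z_{k,n}$ is at most $Cw_{n-1}e^{(n-k)(v+\Lambda(\theta_1)/\theta_1)}$. Strict convexity gives $\Lambda(\theta_1)/\theta_1<-v$, so these bounds sum to at most $Cw_{n-1}$.

*(b)* Define $D_n(\kappa)$ like $D_n$, with $\ell_k+\kappa$ in place of $\ell_k$. Let $\varepsilon_\alpha:=\alpha^{-1}\log(8L\alpha^4)$. If $|U_n|\ge r$, then $|Z_{k,n}|\ge r/(2(n-k)^2)$ for some $k$. We apply (2.11) and Markov's inequality, and use (H2) for the terms with $n-k>\alpha^2$. For every real $\kappa$, this gives
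$$
\mathbf P(|U_n|\ge e^{\alpha\kappa})\le C\alpha^2e^{-\alpha D_n(\kappa-\varepsilon_\alpha)}+e^{-\theta_0\alpha\kappa-\gamma\alpha^2/2}.\tag{2.12}
$$
By (H1), for $r\ge1/\alpha$,
$$
\mathbf P(|U_n|\ge r)\le(\alpha r)^{-\theta_0}\big(C\alpha^2e^{-\alpha D_n(-2\varepsilon_\alpha)}+\alpha^{\theta_0}e^{-\gamma\alpha^2/2}\big).
$$
If $D_n(-2\varepsilon_\alpha)\le T$, then by (2.8) the pair $(t,\ell)$ attaining it lies in the compact set (H4). Continuity of $H$ thus gives $D_n(-2\varepsilon_\alpha)\ge\min\{D_n,T\}-o(1)$. Since $\theta_0>1$, integration in $r$ proves (b).

*Two lower bounds.* Call $k$ a *record* if $w_k=\delta_k$. If $k'$ is the last record up to time $k$, then $w_k=w_{k'}e^{-v(k-k')}$. By (H3), the minimum defining $D_n$ is therefore attained at a record.

At a record $k\ge0$ we have $\mathbf E|X_k-x_k^\alpha|\ge2Lw_k$, while (a) bounds the $L^{\theta_1}$ norm of $X_k-x_k^\alpha$ by $Cw_k$. The Paley–Zygmund inequality yields
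$$
\mathbf P(|X_k-x_k^\alpha|\ge w_k)\ge c.\tag{2.13}
$$
Construct a copy $X'$ of the process by resampling only $A_k$, or only $X_0$ if $k=-1$. Then $\mathbf P(|X_{k+1}-X'_{k+1}|\ge cw_k)\ge c$. For $k\ge0$ this follows from (2.13), and for $k=-1$ from the fact that $g_0$ is not a Dirac mass. Afterwards the difference is multiplied by the common matrices. If it has norm at least $2r$, one of the two particles is at distance at least $r$ from the consensus point. Hence, for every record $k<j$,
$$
\mathbf P(|X_j-x_j^\alpha|\ge r)\ge c\,\mathbf P(w_k\Pi_{j-k-1}\ge Cr).\tag{2.14}
$$
Next, the Gaussian density in (2.2) shows that, for $0<r\le1\le r'$,
$$
g_n\ge c_r\,(r')^{-d}\,\mathbf P\big(r\le|X_{n-1}-x_{n-1}^\alpha|\le r'\big)\,dx\quad\text{on }B_L,\tag{2.15}
$$
where $c_r>0$ does not depend on $r'$.

*(c)* By (H4), the index attaining $D_n$ satisfies $n-k\ge c\alpha$, and so $D_{n-1}\le D_n+o(1)$. Apply (2.14) to a record attaining $D_{n-1}$. By (H4) and (2.10),
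$$\mathbf P(|X_{n-1}-x_{n-1}^\alpha|\ge1)\ge e^{-\alpha(D_{n-1}+o(1))}.$$
For fixed $\kappa>0$, (2.12) and (H1) show that this distance exceeds $2e^{\alpha\kappa}$ with probability at most $e^{-\alpha(D_{n-1}+\theta_0\kappa-o(1))}$. Thus (2.15) gives $g_n\ge e^{-\alpha(D_n+d\kappa+o(1))}dx$ on $B_L$. As $\kappa$ is arbitrary, (c) follows.

*(d)* We claim that $P:=\mathbf P(|X_{n-1}-x_{n-1}^\alpha|\ge r)\ge e^{-C_1\varepsilon\alpha}$, for some $r\in(0,1]$ independent of $\alpha$ and some $C_1$ independent of $\varepsilon$. Let $k'$ be the last record up to $k$, where $k:=n-1$ in case (d3). Put $t:=n-k'-2$.

- In case (d1), $\varepsilon\alpha-2\le t\le(2+1/v)\varepsilon\alpha$ and $w_{k'}\ge e^{-\varepsilon\alpha}$. Then (2.14) with $r=1$ gives $P\ge c\,\mathbf P(a\ge3)^t$.
- In case (d2), $3\le t\le2\varepsilon\alpha$. Then (2.14) with $r=1$ gives $P\ge c\,\mathbf P(a\ge(C\alpha)^{1/3})^3\,\mathbf P(a\ge1)^t\ge e^{-C\alpha^{2/3}}\mathbf P(a\ge1)^t$.
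- In case (d3), $t$ is bounded and $w_{k'}\ge\varepsilon$. For small $r$ we obtain $P\ge c$, from (2.13) if $k'=n-1$ and from (2.14) otherwise.

This proves the claim. By (a), $\mathbf E|X_{n-1}-x_{n-1}^\alpha|\le C$. Markov's inequality and (2.15) with $r'=2C/P$ give $g_n\ge cP^{d+1}dx$ on $B_L$. Integrating over $B(\hat x(y),1/\alpha)$, we find
$$\int e^{-\alpha R(x,y)}dg_n\ge c\alpha^{-d}e^{-(d+1)C_1\varepsilon\alpha}.$$
The left side of (2.9) is at most $Ce^{-\alpha\beta(\rho/2)}$. Hence (2.9) holds once $(d+1)C_1\varepsilon<\beta(\rho/2)$, and it implies the bound on $x^\alpha(g_n,y)$. ∎

*Proof of Proposition 2.4.* Put $\omega:=e^{-\alpha(R(X_n,y_n)-R_n)}\le e^{\alpha R_n}$ and
$$\Delta:=x^\alpha(g_n,y_n)-m_n=\mathbf E[U_n\omega]/\mathbf E\omega.$$
On the event $\mathcal C:=\{|U_n|\le1/\alpha\}$ we have $c\le\omega\le C$ and $|\omega-1|\le C\alpha|U_n|$. If $w_{n-1}\le\alpha^{-2}$, then $\mathbf P(\mathcal C)\ge1/2$ by Lemma 2.5(a). Since $\mathbf EU_n=0$ and the projection is a contraction,
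$$
\delta_n\le|\Delta|\le C\alpha^{\theta_1-1}\mathbf E|U_n|^{\theta_1}+Ce^{\alpha R_n}\mathbf E[|U_n|;\mathcal C^c].\tag{2.16}
$$
The last expectation is at most $\alpha^{\theta_1-1}\mathbf E|U_n|^{\theta_1}$, which proves the estimate in (a). If $\ell_{n-1}\ge\ell_\infty$, that estimate gives $\delta_n\le C\alpha e^{-\alpha}w_{n-1}\le e^{-v}w_{n-1}$, and we iterate.

For (b), set $T':=T+\bar R+2$. The first term on the right of (2.16) is at most $\frac12e^{-v}w_{n-1}$. By Lemma 2.5(b), the second is at most $e^{-\alpha(\min\{D_n,T'\}-R_n-o(1))}$. This proves the lower bound on $\ell_n$.

For the upper bound, we fix a small $\kappa>0$ and show that $\ell_n\le(D_n-R_n)_++\kappa$. This is clear if $D_n>T'$. It is also clear if $R_n\le\kappa$, since $D_n\ge\theta_0\ell_n$ by (H2) and (2.8).

In the remaining case, $h:=\hat x(y_n)-m_n$ satisfies $|h|\ge2\rho$, where $\rho:=\kappa/(2\,\mathrm{Lip})$. Let $B:=B(\hat x(y_n),\rho)$. Parts (c) and (b) of Lemma 2.5 give
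$$
W:=\mathbf E[\omega;X_n\in B]\ge e^{\alpha(R_n-D_n-o(1))},
$$
$$
\mathbf E[(1+|U_n|)\omega;\ \mathcal C^c,\ X_n\notin B]\le e^{\alpha(R_n-\beta(\rho)-D_n+o(1))}=o(W).
$$
Consequently $c+W\le\mathbf E\omega\le C+2W$, $|\Delta|\le C$, and
$$\mathbf E[\omega\,U_n]\cdot h/|h|\ge(\rho-o(1))W-Cw_{n-1}.$$
If $Cw_{n-1}\ge\rho W/2$, then $w_n\ge cW$. Otherwise $\Delta\cdot h\ge c\min\{1,W\}$. In that case, the projection inequality $(m_n+\Delta-x_n^\alpha)\cdot(\hat x(y_n)-x_n^\alpha)\le0$ implies
$$\Delta\cdot h\le|x_n^\alpha-m_n|\,(|\Delta|+|h|)\le C\delta_n.$$
In both cases $w_n\ge c\min\{1,W\}$, as required. ∎

### 2.3. Instability of the intermediate levels

By Proposition 2.4(a), a swarm that reaches the level $\ell_\infty$ collapses whatever the later samples are. We now show that it cannot remain long at intermediate levels. Otherwise it could travel far by very small steps.

We use the following observation. Suppose that we prescribe $y_j\in G_j$ at finitely many steps, where $G_j$ may depend on the earlier samples. If $\prod_j\nu(G_j)\ge P$ along every history that meets the prescriptions, then they are all met with probability at least $P$. Indeed, that probability is the expectation of the product when each $y_j$ is drawn from $\nu(\cdot\mid G_j)$.

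**Proposition 2.6.** *For fixed $\varepsilon\in(0,\ell_\infty)$ and $\mu>0$,*
$$
\mathbb P\big(\varepsilon<\ell_j<\ell_\infty\text{ for all }n<j\le n+e^{\mu\alpha}\ \big|\ \mathcal F_n\big)\le\exp(-e^{\mu\alpha/2}).
$$

*Proof.* By iteration, it suffices to find $T$ such that, given $\mathcal F_{n-1}$, some level with index in $[n,n+T\alpha]$ lies outside $(\varepsilon,\ell_\infty)$ with probability at least $e^{-\mu\alpha/3}$.

Let $z:=m_n$, $\bar r:=\max_KR(z,\cdot)$ and $\ell^*:=\bar r/(p-1)$. Then $p\ell^*-\bar r=\ell^*$ and $\ell^*\le\ell_\infty-1$. Put $N:=\lceil\alpha p\ell_\infty/\gamma\rceil$, so that $vN/\alpha\ge\ell_\infty$. For $\kappa\in(0,1)$ define
$$
G:=\{R(z,\cdot)\le\bar r-(p+2)\kappa\},\qquad G':=\{R(z,\cdot)\ge\bar r-(p-1)\kappa/4\}.
$$
As $\kappa\to0$, we have $\nu(G)\to1$ uniformly in $z\in B_L$. Otherwise a limit point of the offending $z$ would violate Assumption 2.2(2). Fix $\kappa$, independent of $\alpha$ and $z$, such that $\nu(G)^{3N}\ge e^{-\mu\alpha/4}$. By Assumption 2.2(1), $\nu(G')\ge c$.

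We now prescribe samples, stopping as soon as the level leaves $(\varepsilon,\ell_\infty)$. Until then, and over $O(\alpha)$ steps, $m_j=z+o(1)$ and $R_j=R(z,y_j)+o(1)$. We begin by requiring $y_j\in G$ for $n\le j<n+3N$, and drop this requirement once a level is at most $\ell^*-\kappa$.

*Case 1: such a level $\ell_k\le\ell^*-\kappa$ occurs.* Require $y_j\in G'$ at $j:=k+\lceil\alpha\ell_k/\Lambda'(p)\rceil$. By (H2) and (H3), $D_j\le p\ell_k+o(1)$. Therefore
$$D_j-R_j\le\ell_k-\tfrac34(p-1)\kappa+o(1).$$
By Proposition 2.4(b), either $\ell_j\le\varepsilon$ or $\ell_j\le\ell_k-(p-1)\kappa/2$. We repeat this with $j$ in place of $k$. The level leaves the interval after a bounded number of rounds, each of which lasts $O(\alpha)$ steps and prescribes one sample.

*Case 2: $\ell_j>\ell^*-\kappa$ for all $n\le j<n+3N$.* By (H2) and the choice of $N$,
$$
\ell_k\ge h\ \text{ for all }j-N\le k<j\quad\Longrightarrow\quad D_j\ge ph\qquad(h\le\ell_\infty).\tag{2.17}
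$$
For $n+N\le j<n+3N$, this gives $D_j-R_j\ge\ell^*+2\kappa-o(1)$. Hence $\ell_j\ge\min\{\ell_{j-1}+v/\alpha,\ \ell^*+\kappa\}$, and the last $N$ of these levels are at least $\ell^*+\kappa$.

Suppose now that $N$ consecutive levels are at least $h\ge\ell^*+\kappa$. Then $ph-\bar r\ge h+(p-1)\kappa$. Whatever the samples, (2.17) and Proposition 2.4(b) show inductively that the later levels satisfy
$$\ell_j\ge\min\{\ell_{j-1}+v/\alpha,\ h+(p-1)\kappa/2\}.$$
Thus $h$ can be increased by $(p-1)\kappa/2$ every $2N$ steps, and $\ell_\infty$ is reached within $O(\alpha)$ steps.

The prescriptions are met with probability at least $ce^{-\mu\alpha/4}\ge e^{-\mu\alpha/3}$. ∎

### 2.4. The cost of a collapse

Given $\varepsilon>0$, we call a time $n\ge0$ *active* if $\ell_n\le\varepsilon$. The time $0$ is active. The next result gives matching bounds on the probability that activity ceases.

**Proposition 2.7.** *Let $Q\subset B_L$ be compact, let $\Gamma<\inf_Q\mathcal J$, and let $\eta>0$. For every sufficiently small fixed $\varepsilon$, the following hold.*

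(a) *On the event that $n$ is active and $m_n\in Q$,*
$$\mathbb P\big(\text{none of }n+1,\dots,n+\lceil\alpha/\varepsilon\rceil\text{ is active}\mid\mathcal F_n\big)\le e^{-\alpha\Gamma}.$$

(b) *On the event that $n$ is active,*
$$\mathbb P\big(\text{no }j\ge n+\alpha\text{ is active}\mid\mathcal F_n\big)\ge e^{-\alpha(\mathcal J_*+\eta)}.$$

The proof relies on some properties of $\mathcal J$ and of its relaxation
$$
\mathcal J_\varepsilon(z):=\inf_{\varphi\in\mathcal L_\varepsilon}\int_\varepsilon^{1/\varepsilon}\Phi_z(u_\varphi(t)+2\varepsilon)\,dt\le\mathcal J(z).
$$

**Lemma 2.8.**

(a) *If $z_j\to z$ and $\varepsilon_j\downarrow0$, then $\liminf_j\mathcal J_{\varepsilon_j}(z_j)\ge\mathcal J(z)$. In particular, $\mathcal J$ is lower semicontinuous.*

(b) *$J/\gamma\le\mathcal J\le J/(\gamma-v)$.*

(c) *$\mathcal J$ is positive, and it is finite exactly on $S$.*

*Proof of Lemma 2.8.* (a) Take almost optimal $\varphi_j\in\mathcal L_{\varepsilon_j}$ along a subsequence realizing the lower limit. By Helly's selection theorem, we may assume that they converge everywhere to some $\varphi\in\mathcal L_0$. Continuity of $H$ gives $\limsup_j u_{\varphi_j}(t)\le u_\varphi(t)$ for $t>0$. Moreover, $R(z_j,\cdot)\to R(z,\cdot)$ uniformly. Right-continuity of distribution functions then yields
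$$\liminf_j\Phi_{z_j}(u_{\varphi_j}(t)+2\varepsilon_j)\ge\Phi_z(u_\varphi(t)),$$
and Fatou's lemma applies.

(b) For $\varphi\in\mathcal L_0$ we have $u_\varphi(t)\le H(t,0)=\gamma t$. For $\varphi(t)=vt$, (H2) gives $u_\varphi(t)=(\gamma-v)t$. Both bounds follow, since $\Phi_x$ is non-increasing and has integral $J(x)$.

(c) If $z\notin S$, then $\min_KR(z,\cdot)>0$, so $J(z)=\infty$. If $z=\hat x(y')$, then $R(z,y)\le\mathrm{Lip}\,|y-y'|$. Assumption 2.2(1) gives
$$
\Phi_z(u)\le b\log\max\{2,\mathrm{Lip}/u\}\qquad(z\in S),\tag{2.18}
$$
and $\Phi_z(u)=0$ for $u\ge\bar R$. Thus $J(z)<\infty$. Finally, $J(z)\ge\mathbb E R(z,y_0)>0$ by Assumption 2.2(2). ∎

The lemma proves the assertions on $\mathcal J_*$ and $\mathcal M$ in Theorem 2.3.

*Proof of Proposition 2.7(a).* By Lemma 2.8(a) and compactness, $\inf_Q\mathcal J_\varepsilon>\Gamma$ for all small $\varepsilon$. Put $z:=m_n$ and $N:=\lceil\alpha/\varepsilon\rceil$, and suppose that none of $n+1,\dots,n+N$ is active. By (2.8), the levels $\ell_n,\dots,\ell_{n+N}$ lie in $[\varepsilon/2,C]$. Hence $m_{n+j}=z+o(1)$, and Proposition 2.4(b) gives
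$$
R(z,y_{n+j})\le D_{n+j}-\ell_{n+j}+o(1)\qquad(1\le j\le N).\tag{2.19}
$$

Let $h_j$ be $\ell_{n+j}-vj/\alpha$ rounded up to a multiple of $\varepsilon$, for $0\le j\le N$, and let $h_j:=h_N$ for $j>N$. This sequence is non-increasing and takes values in a finite set independent of $\alpha$. At most $\alpha^C$ such sequences can therefore occur. The function $\varphi(t):=h_{\lfloor\alpha t\rfloor}+vt$ belongs to $\mathcal L_\varepsilon$, and
$$\ell_{n+j}\le\varphi(t)\le\ell_{n+j}+\varepsilon+v/\alpha\qquad\text{if }\lfloor\alpha t\rfloor=j\le N.$$

Let $1\le j=\lfloor\alpha t\rfloor\le N$ and $0\le s<t$. We claim that
$$R(z,y_{n+j})\le H(t-s,\varphi(s))-\varphi(t)+2\varepsilon.$$
This is trivial if $H(t-s,\varphi(s))\ge\bar R+\varphi(t)$. Otherwise $(t-s,\varphi(s))$ lies in a fixed compact set of the form (H4). Then $\lfloor\alpha s\rfloor<j$ and $D_{n+j}\le H(t-s,\varphi(s))+o(1)$, so the claim follows from (2.19).

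Thus $R(z,y_{n+j})\le u_\varphi(t)+2\varepsilon$ whenever $\lfloor\alpha t\rfloor=j$. For each fixed $\varphi$, independence of the samples bounds the conditional probability of these $N$ constraints by
$$
\exp\Big(-\alpha\int_\varepsilon^{1/\varepsilon}\Phi_z(u_\varphi(t)+2\varepsilon)\,dt\Big)\le e^{-\alpha\mathcal J_\varepsilon(z)}.
$$
Summing over the possible $\varphi$ completes the proof. ∎

*Proof of Proposition 2.7(b).* We make the following choices, in this order.

- Take $x\in\mathcal M$ and $\varphi\in\mathcal L_0$ with $\int_0^\infty\Phi_x(u_\varphi)\,dt\le\mathcal J_*+\eta/3$.
- Put $\gamma_1:=(\theta_1-1)v$. By (2.18), take $0<\kappa<\min\{1,v/4\}$ such that $\int_0^{3\kappa/v}\Phi_z(\gamma_1t)\,dt\le\eta/3$ for all $z\in S$.
- Take $z$, $\rho\le1$ and $\Psi$ as in Assumption 2.2(3), with $\mathrm{Lip}\,|z-x|\le(\theta_0-1)\kappa/2$.
- Let $\varepsilon<\min\{\kappa,1/4\}$ be so small that Lemma 2.5(d) holds for this $\rho$.

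*Step 1: holding the consensus point near $z$.* Consider $\lceil\alpha^{1/3}\rceil$ consecutive times $j$, starting at $n+\lceil\varepsilon\alpha\rceil$. Call the last one $n_1$. Condition (d1) holds at each of them. Hence the continuous map
$$z'\mapsto z+z'-x^\alpha(g_j,\Psi(z'))$$
sends $B(z,\rho)$ into itself. Brouwer's theorem gives $y^*\in K$ with $x^\alpha(g_j,y^*)=z$.

Let $r:=e^{-\alpha^{1/3}}$ and $y\in K\cap B(y^*,r)$. On $B_L$, the weights $e^{-\alpha R(\cdot,y)}$ and $e^{-\alpha R(\cdot,y^*)}$ differ by a factor $1+O(\alpha r)$. The contribution from outside $B_L$ is controlled by (2.9). Thus $|x^\alpha(g_j,y)-z|\le C\alpha r$.

We prescribe this last inequality for $y_j$ at each of these times. By Assumption 2.2(1), the prescriptions are met with probability at least $e^{-C\alpha^{2/3}}$. Since then $m_{j+1}-z=(1-q\lambda)(m_j-z)+O(\alpha r)$, we obtain
$$|m_{n_1}-z|+w_{n_1}\le e^{-c\alpha^{1/3}}.$$

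*Step 2: reaching the level $2\kappa$.* Put $n_2:=n_1+\lceil2\kappa\alpha/v\rceil\le n+\alpha$. Require
$$R(z,y_{n_1+j})\le\gamma_1j/\alpha\qquad(1\le j\le n_2-n_1).$$
This has probability at least $e^{-\alpha\eta/3}$, because $\Phi_z$ is non-increasing.

We claim that then $w_{n_1+j}=w_{n_1}e^{-vj}$. If this holds up to $j-1$, then $|m_{n_1+j}-z|\le Ce^{-c\alpha^{1/3}}$, and so $\alpha R_{n_1+j}\le\gamma_1j+1$. Proposition 2.4(a) gives
$$\delta_{n_1+j}\le C\alpha\,w_{n_1}^{\theta_1-1}\,w_{n_1+j-1}\le e^{-v}w_{n_1+j-1},$$
which proves the claim. In particular, $\ell_{n_2}\ge2\kappa$ and $m_{n_2}=z+o(1)$.

*Step 3: following $\varphi$.* By averaging, there is $t_0\in[0,1/\alpha)$ such that the points $t_j:=t_0+j/\alpha$ satisfy
$$\sum_{j\ge1}\Phi_x(u_\varphi(t_j))\le\alpha(\mathcal J_*+\eta/3).$$
Require $R(x,y_{n_2+j})\le u_\varphi(t_j)$ for $1\le j\le e^{\kappa\alpha/2}$. We claim that in this range, until the level $\ell_\infty$ is reached,
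$$
\ell_{n_2+j}\ge\varphi(t_j)+\kappa.\tag{2.20}
$$
This is true for $j=0$. Assume it for all indices below $j$, and consider the terms in the minimum defining $D_{n_2+j}$. By (H1), the term $k=n_2+i$ with $1\le i<j$ is at least $H(t_j-t_i,\varphi(t_i))+\theta_0\kappa$. By (H2) and (2.8), each term with $k\le n_2$ is at least
$$\theta_0\ell_{n_2}+\gamma j/\alpha\ge H(t_j,0)+\theta_0\kappa.$$
Therefore $D_{n_2+j}\ge u_\varphi(t_j)+\varphi(t_j)+\theta_0\kappa$.

The mean has moved by at most $2Le^{-\kappa\alpha/2}$ since time $n_2$. Hence
$$R_{n_2+j}\le u_\varphi(t_j)+(\theta_0-1)\kappa/2+o(1).$$
Proposition 2.4(b) and the inequality $\varphi(t_j)\le\varphi(t_{j-1})+v/\alpha$ now give (2.20).

The three steps succeed with probability at least $e^{-\alpha(\mathcal J_*+2\eta/3+o(1))}$. By Proposition 2.6, the probability that they succeed without $\ell_\infty$ being reached is at most $\exp(-e^{\kappa\alpha/4})$. If they succeed and $\ell_\infty$ is reached, no time from $n_2$ on is active. ∎

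### 2.5. Convergence to the minimizers of $\mathcal J$

*Proof of Theorem 2.3.* Let $Q:=\{z\in B_L:\operatorname{dist}(z,\mathcal M)\ge\eta/2\}$. By lower semicontinuity, we can choose $\eta'\in(0,\eta/2)$ with $2\eta'<\mathcal J_*$ and $\inf_Q\mathcal J>\mathcal J_*+2\eta'$. Fix $\varepsilon\le\eta'$ small enough for the finitely many uses of Lemma 2.5(d) and Proposition 2.7 below.

*Step 1: consensus and its location.* Let $N_{\rm act}$ be the number of active times. Apply Proposition 2.7(b) at time $0$, then at the first active time at least $\alpha$ steps later, and so on. The number of these trials is dominated by a geometric variable, whence
$$
\mathbb EN_{\rm act}\le(\alpha+1)e^{\alpha(\mathcal J_*+\eta')}.\tag{2.21}
$$
In particular, there is almost surely a last active time $n_*$. Consider two events:

- $E_1$: some active $n$ with $m_n\in Q$ is followed by $\lceil\alpha/\varepsilon\rceil$ consecutive inactive times;
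- $E_2$: some active $n$ satisfies $\varepsilon<\ell_j<\ell_\infty$ for all $n<j\le n+e^{\varepsilon\alpha/2}$.

Summing the conditional bounds of Propositions 2.7(a) and 2.6 over $n$ gives
$$
\mathbb P(E_1\cup E_2)\le\mathbb EN_{\rm act}\,\big(e^{-\alpha(\mathcal J_*+2\eta')}+\exp(-e^{\varepsilon\alpha/4})\big)\longrightarrow0.
$$

Outside $E_2$, every maximal run of inactive times either ends or reaches $\ell_\infty$ within $e^{\varepsilon\alpha/2}$ steps. In the second case it never ends, and the widths decay geometrically. Summing over such a run and the active time just before it, we get
$$
\sum_kw_k\le Ce^{-\varepsilon\alpha/2}.\tag{2.22}
$$
Applied to the final run, this shows that $m_n$ and $x_n^\alpha$ converge to a common limit $\tilde x=m_{n_*}+o(1)$. Also,
$$V_{n+1}\le\mathbf Ea^2\,\big(V_n+|x_n^\alpha-m_n|^2\big),\qquad\mathbf Ea^2<1,$$
so $V_n\to0$. Outside $E_1$ we have $m_{n_*}\notin Q$. This proves assertions 1 and 2.

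*Step 2: the settling time.* Outside $E_2$, we have $\tau\le n_*\le N_{\rm act}(e^{\varepsilon\alpha/2}+1)$. The upper bound in assertion 3 follows from (2.21) and Markov's inequality.

For the lower bound, let $n_\alpha:=\lceil e^{\alpha(\mathcal J_*-2\eta')}\rceil$. Apply Proposition 2.7(a) on all of $B_L$, with $\Gamma=\mathcal J_*-\eta'$. With probability tending to one, every active time up to $2n_\alpha$ is followed by another within $\lceil\alpha/\varepsilon\rceil$ steps. Select successively the first active time after $n_\alpha$, the first one more than $2\varepsilon\alpha$ steps later, and so on. On the event just described, at least $cn_\alpha/\alpha$ times are selected.

Choose $y',y''\in K$ with $|\hat x(y')-\hat x(y'')|>2\rho_0$. Let $n$ be a selected time and $j:=n+\lceil\varepsilon\alpha\rceil$. With conditional probability at least $c$, the samples $y_j$ and $y_{j+1}$ lie in fixed small neighbourhoods of $y'$ and $y''$. Lemma 2.5(d) then gives $|x_j^\alpha-x_{j+1}^\alpha|>2\rho_0$, so $\tau\ge n_\alpha$. The probability that $cn_\alpha/\alpha$ such trials all fail tends to zero.

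*Step 3: removal of the projection.* We show that, outside $E_2$, we have $|x^\alpha(g_n,y_n)|\le L$ for every $n$. This is clear for $n=0$. If one of (d1)–(d3) holds, it follows from Lemma 2.5(d) with $\rho=1$.

Suppose that $n\ge1$ and none of them holds. We may assume $\varepsilon\le e^{-3v}$. Since $w_{-1}=1$, the failure of the three conditions forces $n+1>2\varepsilon\alpha$. Let $k_0$ be the last active time not exceeding $n-\varepsilon\alpha$. As (d1) fails, $k_0<n-2\varepsilon\alpha$. At time $j:=k_0+\lceil\varepsilon\alpha\rceil<n$, Lemma 2.5(d) gives $|x_j^\alpha|\le L_0+1$. By (2.22) and the failure of (d2) and (d3),
$$
\sum_{k=j}^{n-1}w_k\le Ce^{-\varepsilon\alpha/2}+\varepsilon+4e^{3v}\varepsilon.
$$
For small $\varepsilon$, this implies $|m_n|\le L_0+2$. By Lemma 2.5(a), it also implies $\mathbf E|U_n|\le1/2$. Hence $g_n(B_{L_0+3})\ge1/2$, and (2.7) yields
$$|x^\alpha(g_n,y_n)|\le L-1+Ce^{-\alpha}\le L.$$
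Outside $E_2$, the projected dynamics therefore coincides at all times with the original recursion (2.3). ∎

### 2.6. Derivation of an explicit selection criterion

The functional $\mathcal J$ depends on $\lambda$, $\sigma$ and $q$, whereas $J$ in (1.3) does not. The series in (1.3) follows by expanding $-\log(1-t)$ at $t=\nu\{R(x,\cdot)>u\}$ and integrating in $u$. Put $\Theta:=\theta_0/(\theta_0-1)$.

**Corollary 2.9.** *Under the assumptions of Theorem 2.3, the following hold.*

(a) *Every $x\in\mathcal M$ satisfies $f(x)-f(x_{\min})\le J(x)\le\Theta\min J$.*

(b) *If $\lambda>(d+1)\sigma^2$, then*
$$\Theta\le1+\frac{\sigma^2}{\lambda-(d+1)\sigma^2}.$$
*In particular, $\sup_{x\in\mathcal M}\operatorname{dist}(x,\operatorname{argmin}J)\to0$ as $\sigma\to0$ with $\lambda$ fixed.*

(c) *Suppose that $R(x,y)\le c_2|x-\hat x(y)|^2$ on $S\times K$, and let $s_M^2:=\mathbb E|\hat x(y_0)-\mathbb E\hat x(y_0)|^2$. Then every $x\in\mathcal M$ satisfies*
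$$f(x)-f(x_{\min})\le40\,d\,\Theta\,c_2\,s_M^2.$$

*Proof.* (a) We have $J(x)\ge\mathbb ER(x,y_0)\ge f(x)-f(x_{\min})$. The second inequality follows from Lemma 2.8(b), as $\gamma/(\gamma-v)=\Theta$.

(b) Let $Z:=(1-\lambda)e_1+\sigma\xi$ and $\theta>0$. Gaussian integration by parts gives
$$\mathbf E|Z|^{\theta+2}=(1-\lambda)\mathbf E[|Z|^\theta Z\cdot e_1]+\sigma^2(d+\theta)\mathbf E|Z|^\theta.$$
By the Cauchy–Schwarz inequality, $r:=(\mathbf E|Z|^{\theta+2}/\mathbf E|Z|^\theta)^{1/2}$ satisfies $r^2\le(1-\lambda)r+\sigma^2(d+\theta)$. If $\sigma^2(d+\theta)<\lambda$, this forces $r<1$. Since $\log|Z|\le(|Z|^2-1)/2$, it follows that $\Lambda'(\theta)<0$. Thus $\theta_0\ge\lambda/\sigma^2-d$, which is the stated bound. The last claim follows from (a), because $S$ is compact and $J$ is lower semicontinuous by Fatou's lemma.

(c) Let $\pi$ be the law of $\hat x(y_0)$, let $\bar x$ be its mean, and put $B:=B(\bar x,2s_M)$. Then $\pi(B)\ge3/4$, and for $z\in S$,
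$$J(z)\le-c_2\int_0^\infty2r\log\pi(B(z,r))\,dr.$$
For $z\in B$ and $r\ge4s_M$, we have $-\log\pi(B(z,r))\le2\pi\{|\cdot-\bar x|>r/2\}$. These radii contribute at most $8c_2s_M^2$.

For $r<4s_M$, partition $B$ into at most $(12s_M/r)^d$ sets of diameter at most $r$. This gives $\int_B\pi(B(z,r))^{-1}d\pi(z)\le(12s_M/r)^d$. By Jensen's inequality, the average of $-\log\pi(B(z,r))$ under $\pi(\cdot\mid B)$ is at most $d\log(16s_M/r)$. On average, these radii contribute at most $31\,d\,c_2s_M^2$. Hence $\min J\le40\,d\,c_2s_M^2$, and (a) applies. ∎

**Remark 2.10.** Since $\mathbf Ea^\theta\ge1-q$, Lemma 2.8(b) gives $\mathcal J_*\ge\min J/|\log(1-q)|$ for $q<1$. The exponent of the settling time thus diverges at least like $1/q$ in the Boltzmann scaling $q\to0$. In contrast, $\theta_0$ does not depend on $q$, so Corollary 2.9 locates the consensus uniformly in $q$.

## 3. Examples

We first exhibit non-convex problems covered by the theory. We then compare the selected point with $x_{\min}$.

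### 3.1. Non-convex costs with arbitrary sample size

Let $F_0$ be the Rastrigin function on $\mathbb R^d$, and let $F(x,Y):=F_0(x)-Y\cdot x$. Take $Y$ uniform on a small cube centred at the origin, and a sample of $M$ independent entries with average $\bar y$.

If the cube is small enough, the sample minimizer is unique and equals $(\nabla F_0)^{-1}(\bar y)$, where the inverse is taken near the origin. Thus Assumption 2.1 holds, and Assumption 2.2(1) is clear. The regret is a strictly convex function of $\bar y$, so it is maximal only when $\bar y$ is a vertex. This gives Assumption 2.2(2). The map $\Psi(z):=(\nabla F_0(z),\dots,\nabla F_0(z))$ gives Assumption 2.2(3).

The stochastic Rastrigin function tested in [5] is different. When its random coefficients are positive, all samples have the same minimizer. Then $S$ is a single point, and there is no selection to observe.

### 3.2. Selection of the true minimizer with $M=1$

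In the remaining examples $d=M=1$ and $\hat x(y)=y$, and Assumptions 2.1 and 2.2 are immediate.

Let $Y$ be uniform on $[0,1]$, fix $\chi\in(0,1)$, and consider the newsvendor cost
$$F(x,y):=(1-\chi)(x-y)_++\chi(y-x)_+.$$
Here $x_{\min}=\chi$. The sample minimizer is uniform on $[0,1]$ for every $\chi$, so averaging exact fixed-sample solutions leads to $1/2$. However, for $x\in[0,1]$,
$$
\nu\{R(x,\cdot)\le u\}=\min\Big\{x,\frac u{1-\chi}\Big\}+\min\Big\{1-x,\frac u\chi\Big\}\le\min\Big\{1,\frac u{\chi(1-\chi)}\Big\}.
$$
Equality holds for all $u$ exactly when $x=\chi$. Hence $x_{\min}\in\mathcal M$ for all admissible parameters, and $\operatorname{argmin}J=\{x_{\min}\}$. Letting $\alpha\to\infty$ and then $\sigma\to0$, the consensus converges in probability to the true minimizer.

### 3.3. Failure despite unbiased sample minimizers

Let $F(x,y):=(x-y)^2$, so that $x_{\min}=\mathbb EY=\mathbb E\hat x(Y)$.

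First take $Y$ uniform on $[-2,-1]\cup[1,2]$, and let $g_0$ be even. The Boltzmann equation is invariant under reflection, and its even solutions have mean $x_{\min}=0$ at all times. For the shared-sample recursion, however, $\mathcal M\subset S$ is at distance at least $1$ from the origin, for all admissible parameters. By symmetry, the swarm settles near each of the two intervals with probability tending to $1/2$.

A gap in the support is not needed for a bias. Let $Y$ have density $2y$ on $[0,1]$, so that $x_{\min}=2/3$. For $1/2<x<1$, the probability that $|Y-x|\le r$ equals $4xr$ if $r\le1-x$, and $1-(x-r)^2$ if $1-x\le r\le x$. Differentiating (1.3) gives
$$
J'(x)=-\frac{(1-x)^2}x+\int_0^{2x-1}\frac{4t(x-t)}{1-t^2}\,dt,\qquad J'(2/3)\le-\frac16+\frac19<0.
$$
Thus $x_{\min}$ does not minimize $J$. By Corollary 2.9(b), the set $\mathcal M$ stays at a positive distance from $x_{\min}$ for all small $\sigma$.

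## 4. Conclusion

When one sample is shared by the whole swarm, the many-particle limit of the kinetic variable-sample algorithm reaches consensus through a rare event. We have identified the exponential rate of the settling time and the set near which consensus forms. Neither depends on the initial distribution. For weak exploration, the algorithm minimizes the functional (1.3), of which the expected cost is only the first term.

The analysis has two main limitations. First, the number of particles is sent to infinity before $\alpha$. The mechanism involves tails of exponentially small mass, and we make no claim for swarms of moderate size. Second, we treat isotropic exploration, which agrees with the anisotropic one only for $d=1$. With anisotropic exploration the coordinates may collapse at different times, and the corresponding selection criterion remains open.
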